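# Rank-Minimizing Transforms for Quaternion Tensor UTV Decomposition and the Number of Left Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quaternion tensor UTV (QTUTV) decomposition takes an invertible quaternion matrix as its transform. This paper asks how far the choice of that matrix can lower the TQt-rank, and in how many ways. First, the least TQt-rank of a generic third-order tensor is determined. Then the rows of the optimal transforms are counted whenever they are finite in number. For an $n\times n\times2$ tensor, where the complex count is $n$, the quaternion count is at least $n$, has mean $n^2/12+O(n)$ for Gaussian data, and has maximum of order $n^4$. With $m$ slices, the mean and the maximum have orders $n^{2(m-1)}$ and $n^{4(m-1)}$. Finally, the largest finite number of left eigenvalues of an $n\times n$ quaternion matrix is shown to be $\Theta(n^4)$, which answers a question of Zhang up to constant factors.

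## 1. Introduction

Quaternions, discovered by Hamilton in 1843, are now a standard representation of color images and videos. Low-rank approximation of such data rests on the quaternion singular value decomposition [3] and its randomized version [4]. For tensors, Miao and Kou [2] introduced the transform-based $\star_{QT}$-product and the TQt-rank. Yang, Miao, Jiang, Zhang and Kou [1] built the QTUTV decomposition on this product.

The algorithms in [1] accept any invertible quaternion transform, while the experiments use a fixed cosine transform. For real tensors, adapting the transform to the data has been studied by numerical optimization [5]. This suggests a question: *for a given quaternion tensor, how small can the TQt-rank be made, and how many transforms attain the minimum?*

Over $\mathbb C$, the transformed slices fill a linear space of matrices, and the count is the degree of a determinantal variety [11]. For two $n\times n$ slices it is $n$, the number of generalized eigenvalues. For two real Gaussian slices, the expected number of real eigenvalues is asymptotic to $\sqrt{\pi n/2}$ [10].

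Over $\mathbb H$, the entries of the transform do not commute with those of the slices, and two slices lead to the *left* eigenvalue problem. Wood [6] proved that a left eigenvalue exists, and Zhang [3] asked how many there are. A $2\times2$ matrix has one, two or infinitely many [7]. Orders two and three were studied by degree theory in [8]. Sebek [9] gave a numerical method and reported matrices with more than $n$ isolated left eigenvalues. We know of no earlier superlinear lower bound or average-case count.

The contributions are the following.

- The least TQt-rank of a generic $M\times N\times m$ tensor is the least $r\ge1$ with $(M-r)(N-r)\le m-1$ (Theorem 4.3). This agrees with the complex value, but existence needs a topological proof.
- When $(M-r)(N-r)=m-1$, the optimal rows are finite in number. With $M-r$ and $N-r$ fixed, their maximum number grows like the fourth power of the complex count (Theorem 4.5). Their mean grows like its square, with an explicit constant (Theorem 4.7).
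- For two square slices, the possible sets of rank-reducing rows are exactly the nonempty real algebraic subsets of $S^4$, and Zhang's question is answered in order of magnitude (Theorem 4.8).

Section 2 fixes notation, and Section 3 formulates the problem. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes. Three propositions are proved in the Appendix.

## 2. Notations and preliminaries

### 2.1. Notations

Quaternion scalars, vectors, matrices and tensors are written $\dot a$, $\dot{\mathbf a}$, $\dot{\mathbf A}$, $\dot{\mathcal A}$. The units $1,\mathtt i,\mathtt j,\mathtt k$ are denoted by $\dot e_0,\dots,\dot e_3$. Conjugation and conjugate transposition are $(\cdot)^*$ and $(\cdot)^H$.

An array is *Gaussian* if all its real components are independent $N(0,1)$ variables. A property is *generic* if it fails only on a set of Lebesgue measure zero.

### 2.2. Preliminary of quaternion and quaternion matrix

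The real part of a quaternion satisfies

$$\mathfrak R(\dot q)=\frac14\sum_{\mu=0}^3\dot e_\mu^*\,\dot q\,\dot e_\mu. \tag{2.1}$$

Columns form right vector spaces, rows form left vector spaces, and rank is the dimension of the column space. The complex adjoint $\chi$ respects products and doubles ranks [3]. It identifies $\mathbb H^{M\times N}\otimes_{\mathbb R}\mathbb C$ with $\mathbb C^{2M\times2N}$. A *left eigenvalue* of $\dot{\mathbf C}$ is a quaternion $\dot\lambda$ for which $\dot{\mathbf C}-\dot\lambda\mathbf I$ is singular.

The complex $(r+a)\times(r+b)$ matrices of rank at most $r$ form a variety of codimension $ab$. Its degree is [11, Example 19.10]

$$D(a,b,r)=\prod_{i=1}^a\prod_{j=1}^b\frac{r+i+j-1}{i+j-1}.$$

For $r\ge1$ we have $D(a,b,r)\ge\binom{a+b}{a}\ge ab+1$.

### 2.3. Preliminary of quaternion tensor

Let $\dot{\mathcal A}\in\mathbb H^{M\times N\times m}$ have frontal slices $\dot{\mathbf A}_0,\dots,\dot{\mathbf A}_{m-1}$. For a row $\dot{\mathbf q}=(\dot q_0,\dots,\dot q_{m-1})$, put

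$$\dot{\mathbf A}(\dot{\mathbf q})=\sum_j\dot q_j\dot{\mathbf A}_j .$$

The slices of $\dot{\mathcal A}\times_3\dot{\mathbf Q}$ are the matrices $\dot{\mathbf A}(\dot{\mathbf q})$, where $\dot{\mathbf q}$ runs over the rows of $\dot{\mathbf Q}$. The convention with scalars on the right reduces to this one by conjugate transposition of the slices.

**Definition 2.1 (TQt-rank [2]).** The TQt-rank of $\dot{\mathcal A}$ under an invertible transform $\dot{\mathbf Q}$ is the number of nonzero singular tubes. Equivalently, it is the largest rank of a slice of $\dot{\mathcal A}\times_3\dot{\mathbf Q}$.

The QTURV algorithm of [1] applies two pivoted QR factorizations to each transformed slice. Hence the TQt-rank is also the least $K$ at which the truncated decomposition is exact.

## 3. Rank-minimizing quaternion transforms

### 3.1. Rank-reducing rows

Let $\mathbb P^{m-1}$ be the space of nonzero rows modulo left scalar multiples. Since $\dot{\mathbf A}(\dot u\dot{\mathbf q})=\dot u\dot{\mathbf A}(\dot{\mathbf q})$, the set

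$$Z_r(\dot{\mathcal A})=\{[\dot{\mathbf q}]\in\mathbb P^{m-1}:\operatorname{rank}\dot{\mathbf A}(\dot{\mathbf q})\le r\}$$

is well defined. A transform gives TQt-rank at most $r$ exactly when its rows are $m$ independent points of $Z_r$.

For $0\le r<\min(M,N)$, write

$$a=M-r,\qquad b=N-r,\qquad c=ab.$$

Let $\mathbb G$ be the Grassmannian of $b$-dimensional subspaces of $\mathbb H^N$. Represent a point of $\mathbb P^{m-1}\times\mathbb G$ by a unit row $\dot{\mathbf q}$ and an orthonormal basis $\dot{\mathbf V}$. Changing representatives multiplies $\dot{\mathbf A}(\dot{\mathbf q})\dot{\mathbf V}$ on the left by a unit quaternion and on the right by a unitary matrix. Thus this product defines a section $s_{\dot{\mathcal A}}$ of a real vector bundle $E$ of rank $4Mb$. The base has dimension $4(m-1+rb)$, and the zeros of the section project onto $Z_r$.

**Definition 3.1.** The tensor $\dot{\mathcal A}$ is *regular* for $r$ if $s_{\dot{\mathcal A}}$ is transversal to the zero section.

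For fixed $(\dot{\mathbf q},\dot{\mathbf V})$, the real-linear map $\dot{\mathcal A}\mapsto\dot{\mathbf A}(\dot{\mathbf q})\dot{\mathbf V}$ is onto. By parametric transversality, generic tensors are regular. Comparing dimensions gives two facts for a regular tensor.

- If $c>m-1$, then $Z_r$ is empty.
- If $c=m-1$, the section has finitely many zeros, all nondegenerate. They correspond bijectively to the points of $Z_r$, because a kernel of dimension greater than $b$ would give infinitely many zeros.

In the second case we write $\nu(\dot{\mathcal A})=\#Z_r$. In the standard chart, the section is represented by

$$f(\dot q_1,\dots,\dot q_c,\dot{\mathbf X})=\Big(\dot{\mathbf A}_0+\sum_{j=1}^c\dot q_j\dot{\mathbf A}_j\Big)\begin{pmatrix}\dot{\mathbf X}\\ \mathbf I_b\end{pmatrix},\qquad\dot{\mathbf X}\in\mathbb H^{r\times b}. \tag{3.1}$$

### 3.2. Two slices and left eigenvalues

Let $M=N=n$, $m=2$ and $r=n-1$, and suppose that $\dot{\mathbf A}_1$ is invertible. Then

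$$\dot{\mathbf A}_0-\dot\lambda\dot{\mathbf A}_1=(\dot{\mathbf A}_0\dot{\mathbf A}_1^{-1}-\dot\lambda\mathbf I)\dot{\mathbf A}_1 .$$

Hence $Z_{n-1}$ consists of the points $[(1,-\dot\lambda)]$ with $\dot\lambda$ a left eigenvalue of $\dot{\mathbf A}_0\dot{\mathbf A}_1^{-1}$.

## 4. Theoretical Analysis

The least rank is determined first. Deterministic bounds on $\nu$ and its average-case value follow.

**Proposition 4.1.** Let $r\ge1$ and $c=m-1$. The Euler number of $E$ is $\pm D(a,b,r)$. Hence every regular tensor has $\nu\ge D(a,b,r)$.

The proof is in Appendix A.

**Proposition 4.2.** Let $r\ge1$ and $c=m-1$. For a generic tensor, any $m$ distinct points of $Z_r$ are linearly independent.

The proof is in Appendix B.

**Theorem 4.3.** For generic $\dot{\mathcal A}\in\mathbb H^{M\times N\times m}$ with $m\ge2$, the least TQt-rank over all invertible quaternion transforms is

$$r_*=\min\{r\ge1:(M-r)(N-r)\le m-1\}.$$

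If $(M-r_*)(N-r_*)=m-1$, exactly $\binom{\nu}{m}$ transforms attain it, up to the order and left scaling of their rows.

*Proof.* If $r_*>1$, then $Z_{r_*-1}$ is empty. A nonzero tensor has TQt-rank at least one. Thus $r_*$ is a lower bound. If $r_*=\min(M,N)$, every transform attains it.

Otherwise let $c=(M-r_*)(N-r_*)$. Apply Propositions 4.1 and 4.2 to each subtensor of $c+1$ slices. Since $D(a,b,r_*)\ge c+1$, its rank-reducing rows span the corresponding coordinate subspace. Hence $Z_{r_*}$ spans the whole row space and contains the rows of an invertible matrix. The last assertion follows from Proposition 4.2. ∎

**Remark.** For square slices, the rank falls by $\lfloor\sqrt{m-1}\rfloor$ until it reaches one. A real transform, such as the cosine transform, has only $m-1$ real parameters per projective row. The same dimension count then requires $4c\le m-1$, so real transforms gain at most $\frac12\sqrt{m-1}$.

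The next lemma combines (2.1) with the classical linearization of noncommutative polynomials [15].

**Lemma 4.4.** Write $\dot q=\sum_\tau x_\tau\dot e_\tau$. Let $g_1,\dots,g_p$ be monomials in $x_0,\dots,x_3$, each of which is a coordinate times either $1$ or an earlier monomial. Let $F$ be a combination of $1,g_1,\dots,g_p$ with quaternion coefficients. Then

$$F(\dot q)=\dot\delta+\dot{\mathbf w}(\mathbf I-\dot q\dot{\mathbf E})^{-1}\dot q\dot{\mathbf v}$$

for a strictly lower triangular $\dot{\mathbf E}$ of order $4p$, a column $\dot{\mathbf v}$, a row $\dot{\mathbf w}$ and a scalar $\dot\delta$.

*Proof.* If $g_t=x_\tau g$, set $\dot y_{t,\mu}=\dot q\dot e_\mu g$. By (2.1),

$$g_t=\mathfrak R(\dot e_\tau^*\dot q)\,g=\frac14\sum_\mu\dot e_\mu^*\dot e_\tau^*\,\dot y_{t,\mu}.$$

So each $\dot e_\mu g$ is a constant or a left-linear combination of earlier entries of $\dot{\mathbf y}$. This gives $\dot{\mathbf y}=\dot q(\dot{\mathbf E}\dot{\mathbf y}+\dot{\mathbf v})$ with $\dot{\mathbf E}$ strictly lower triangular. The same identity gives $F=\dot\delta+\dot{\mathbf w}\dot{\mathbf y}$. ∎

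**Theorem 4.5.** Let $r\ge1$ and $c=m-1$. The largest value $\nu_{\max}$ of $\nu$ on regular tensors satisfies

$$\Big\lfloor\frac r{16c}\Big\rfloor^{4c}\le\nu_{\max}\le D(2a,2b,2r).$$

In particular, $\nu_{\max}=\Theta(r^{4c})$ for fixed $a,b$.

*Proof.* For the upper bound, change coordinates so that all zeros lie in the chart (3.1). At a zero, let $\dot{\mathbf V}$ and $\dot{\mathbf U}$ be bases of the kernels of $\dot{\mathbf A}(\dot{\mathbf q})$ and $\dot{\mathbf A}(\dot{\mathbf q})^H$. Varying $\dot{\mathbf X}$ produces exactly the matrices whose columns lie in the range of $\dot{\mathbf A}(\dot{\mathbf q})$. Nondegeneracy therefore means that

$$(\dot h_j)\longmapsto\dot{\mathbf U}^H\Big(\sum_{j=1}^c\dot h_j\dot{\mathbf A}_j\Big)\dot{\mathbf V} \tag{4.1}$$

is a real isomorphism from $\mathbb H^c$ to $\mathbb H^{a\times b}$.

Complexify the real affine map $(\dot q_j)\mapsto\chi(\dot{\mathbf A}_0+\sum\dot q_j\dot{\mathbf A}_j)$. The complexification of (4.1) is its derivative modulo the tangent space of the matrices of rank $2r$. Hence the image is an affine space of dimension $4c$, and each point of $Z_r$ gives a distinct isolated point of its intersection with the variety of rank at most $2r$. By Bézout's inequality, there are at most $D(2a,2b,2r)$ such points.

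For the lower bound, let $d=\lfloor r/(16c)\rfloor\ge1$ and

$$F(\dot q)=\sum_{\tau=0}^3\dot e_\tau\prod_{t=1}^d(x_\tau-t).$$

This map of $\mathbb R^4$ has $d^4$ zeros, all nondegenerate. Lemma 4.4 applies to the $4d$ monomials $x_\tau^t$ and gives a matrix $\dot{\mathbf E}$ of order $16d$.

Label the $c$ variables $\dot q_{ij}$, with $i\le a$ and $j\le b$. Form an $M\times N$ matrix as follows, with all unspecified entries zero.

- Its leading $r\times r$ block is block diagonal, with one block $\mathbf I-\dot q_{ij}\dot{\mathbf E}$ for each $(i,j)$, padded by an identity matrix.
- Column $r+j$ contains $-\dot q_{ij}\dot{\mathbf v}$ in the rows of block $(i,j)$.
- Row $r+i$ contains $\dot{\mathbf w}$ in the columns of block $(i,j)$.
- Every entry of the trailing $a\times b$ block is $\dot\delta$.

Each variable occurs only as a left factor, so the matrix has the form $\dot{\mathbf A}_0+\sum\dot q_{ij}\dot{\mathbf A}_{ij}$. Its leading block is always invertible, and its Schur complement is $(F(\dot q_{ij}))_{i,j}$.

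Eliminating $\dot{\mathbf X}$ shows that (3.1) has $d^{4c}$ nondegenerate zeros. By the inverse function theorem, they persist for all nearby tensors, including regular ones. ∎

For the average case, let $\dot{\mathbf U}\in\mathbb H^{M\times a}$ be uniformly distributed among matrices with orthonormal columns. Let $\dot{\mathbf W}_1,\dots,\dot{\mathbf W}_c\in\mathbb H^{M\times b}$ be Gaussian, all these matrices being independent. Define the real-linear map

$$L:\mathbb H^c\to\mathbb H^{a\times b},\qquad L(\dot{\mathbf h})=\dot{\mathbf U}^H\sum_{j=1}^c\dot h_j\dot{\mathbf W}_j ,$$

and regard it as a real $4c\times4c$ matrix.

**Proposition 4.6.** For fixed $a,b$, we have $\mathbb E|\det L|=(4c-1)!!+O(1/M)$.

The proof is in Appendix C.

**Theorem 4.7.** Let $r\ge1$ and $c=m-1$. For a Gaussian tensor,

$$\mathbb E\,\nu=\frac{\mathbb E|\det L|}{4^c(2c+1)!}\prod_{j=1}^b\frac{\Gamma(2j)\,\Gamma(2M+2j)}{\Gamma(2a+2j)\,\Gamma(2r+2j)}. \tag{4.2}$$

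Consequently, for fixed $a,b$,

$$\mathbb E\,\nu=\frac{(4c-1)!!}{(2c+1)!}\prod_{j=1}^b\frac{(2j-1)!}{(2a+2j-1)!}\;r^{2c}+O(r^{2c-1}). \tag{4.3}$$

*Proof.* We use the Kac–Rice formula [13, Theorem 6.2], as is done for random sections in [14]. The formula applies to a $C^1$ Gaussian field $f$ between spaces of equal dimension whose values have densities and whose zeros are almost surely nondegenerate. It states that the expected counting measure of the zeros has density

$$p_{f(z)}(0)\;\mathbb E\big[\,|\det f'(z)|\;\big|\;f(z)=0\,\big].$$

The field (3.1) meets these hypotheses.

The Gaussian law is preserved by unitary transforms in the third mode. It is also preserved by right multiplication of all slices by one unitary matrix. These operations act transitively on $\mathbb P^c\times\mathbb G$. Hence $\mathbb E\nu$ is the density at the origin times the total volume, normalized so that the chart is isometric at the origin.

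From $\operatorname{vol}S^{4j-1}=2\pi^{2j}/\Gamma(2j)$ we obtain

$$\operatorname{vol}\mathbb G=\prod_{j=1}^b\frac{\operatorname{vol}S^{4(r+j)-1}}{\operatorname{vol}S^{4j-1}}=\pi^{2rb}\prod_{j=1}^b\frac{\Gamma(2j)}{\Gamma(2r+2j)},\qquad\operatorname{vol}\mathbb P^c=\frac{\pi^{2c}}{(2c+1)!}.$$

At the origin, $f$ consists of the last $b$ columns of $\dot{\mathbf A}_0$. Its density at zero is $(2\pi)^{-2Mb}$. The derivative is independent of this value and equals

$$(\dot{\mathbf h},\dot{\mathbf Y})\longmapsto\sum_j\dot h_j\dot{\mathbf W}_j+\dot{\mathbf B}\dot{\mathbf Y},$$

where $\dot{\mathbf B}$ consists of the first $r$ columns of $\dot{\mathbf A}_0$ and $\dot{\mathbf W}_j$ of the last $b$ columns of $\dot{\mathbf A}_j$.

Take the QR factorization of $\dot{\mathbf B}$ with positive diagonal. Its orthonormal factor is uniform and independent of the triangular factor. The squared diagonal entries $\rho_i^2$ are independent chi-squared variables with $4(M-i+1)$ degrees of freedom.

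Complete the orthonormal factor to a Haar unitary matrix by columns $\dot{\mathbf U}$. In this basis the derivative is block triangular, with absolute determinant $|\det L|\prod_{i=1}^r\rho_i^{4b}$. Moreover,

$$\mathbb E\prod_{i=1}^r\rho_i^{4b}=2^{2rb}\prod_{i=1}^r\frac{\Gamma(2a+2i+2b)}{\Gamma(2a+2i)}=2^{2rb}\prod_{j=1}^b\frac{\Gamma(2M+2j)}{\Gamma(2a+2j)}.$$

Multiplying these factors and using $Mb=c+rb$ gives (4.2). Finally,

$$\prod_{j=1}^b\frac{\Gamma(2M+2j)}{\Gamma(2r+2j)}=(2r)^{2c}\big(1+O(1/r)\big),$$

and Proposition 4.6 gives (4.3). ∎

For two slices, identify $\mathbb P^1$ with the set of projectors $\dot{\mathbf q}^H\dot{\mathbf q}$, where $\dot{\mathbf q}$ is a unit row. This is a sphere $S^4$ in the affine space of Hermitian $2\times2$ matrices of trace one.

**Theorem 4.8.**

1. For independent Gaussian $\dot{\mathbf A}_0,\dot{\mathbf A}_1\in\mathbb H^{n\times n}$ with $n\ge2$, the expected number of left eigenvalues of $\dot{\mathbf A}_0\dot{\mathbf A}_1^{-1}$ is
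$$\frac1{576}\,\mathbb E\Big|\det{}_{\mathbb R}\Big(\dot h\mapsto\sum_{i=1}^n\dot a_i\dot h\dot b_i\Big)\Big|=\frac{n^2}{12}+O(n), \tag{4.4}$$
where the $\dot a_i,\dot b_i$ are independent Gaussian quaternions.

2. The largest finite number $\ell(n)$ of left eigenvalues of an $n\times n$ quaternion matrix satisfies
$$\Big\lfloor\frac{n-1}{16}\Big\rfloor^4\le\ell(n)\le2n(4n-1)^3 .$$

3. A subset of $S^4$ equals $Z_{n-1}(\dot{\mathcal A})$ for some $n$ and some $\dot{\mathcal A}\in\mathbb H^{n\times n\times2}$ if and only if it is nonempty and real algebraic.

*Proof.* (1) For $a=b=1$, formula (4.2) reads $\mathbb E\nu=\frac{n(2n+1)}{72}\mathbb E|\det L|$. Write $\dot{\mathbf U}=\dot{\mathbf g}/\|\dot{\mathbf g}\|$ with $\dot{\mathbf g}$ Gaussian. Its length and direction are independent, and $\mathbb E\|\dot{\mathbf g}\|^4=8n(2n+1)$. This gives the first expression in (4.4), and (4.3) gives the second.

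(2) The tensors supplied by Theorem 4.5 fill an open set, so one of them is regular and has an invertible second slice. Section 3.2 gives the lower bound.

The left eigenvalues of $\dot{\mathbf C}$ are the zeros of $\det\chi(\dot{\mathbf C}-\dot\lambda\mathbf I)$, a real polynomial of degree $2n$ on $\mathbb R^4$. By Milnor's theorem [16], the zero set of a polynomial of degree $d$ on $\mathbb R^4$ has at most $d(2d-1)^3$ components. This gives the upper bound.

(3) The set $Z_{n-1}$ contains $[(0,1)]$ if $\dot{\mathbf A}_1$ is singular, and is nonempty by Wood's theorem otherwise. The matrix obtained by stacking $\dot q_0^*\dot{\mathbf A}(\dot{\mathbf q})$ and $\dot q_1^*\dot{\mathbf A}(\dot{\mathbf q})$ has the same kernel as $\dot{\mathbf A}(\dot{\mathbf q})$. It depends real-linearly on $\dot{\mathbf q}^H\dot{\mathbf q}$, so $Z_{n-1}$ is algebraic.

Conversely, let $Z\subseteq S^4$ be nonempty and algebraic. After a unitary change of coordinates, assume that $[(0,1)]\in Z$. In the chart $(1,\dot q)$, clearing denominators and summing squares describes the rest of $Z$ by one real polynomial equation $F=0$. With the data of Lemma 4.4, set

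$$\dot{\mathbf A}_0=\begin{pmatrix}\mathbf I&0\\ \dot{\mathbf w}&\dot\delta\end{pmatrix},\qquad\dot{\mathbf A}_1=-\begin{pmatrix}\dot{\mathbf E}&\dot{\mathbf v}\\0&0\end{pmatrix}.$$

The matrix $\dot{\mathbf A}_0+\dot q\dot{\mathbf A}_1$ has an invertible leading block with Schur complement $F(\dot q)$, and $\dot{\mathbf A}_1$ is singular. Hence $Z_{n-1}=Z$. ∎

## 5. Examples

The following examples are exact calculations.

**Example 5.1.** Let $\dot{\mathbf A}_0=\operatorname{diag}(1,\dots,n)$ and $\dot{\mathbf A}_1=\mathbf I$. There are exactly $n$ rank-reducing rows, and (4.1) is the identity at each. Thus Proposition 4.1 is sharp for two square slices.

The counts for regular $n\times n\times2$ tensors, with data and transform over the same field, compare as follows.

| Field | Minimum | Gaussian mean | Maximum |
|---|---|---|---|
| $\mathbb R$ | $n \bmod 2$ | $\sim\sqrt{\pi n/2}$ [10] | $n$ |
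| $\mathbb C$ | $n$ | $n$ | $n$ |
| $\mathbb H$ | $n$ | $n^2/12+O(n)$ | $\Theta(n^4)$ |

**Example 5.2.** Formula (4.4) can be checked at $n=2$. Let $\theta$ and $\phi$ be the angles that $\dot a_1^{-1}\dot a_2$ and $\dot b_2\dot b_1^{-1}$ make with the positive real axis, and let $\rho$ be the product of their moduli. The determinant equals

$$|\dot a_1\dot b_1|^4\big(1+2\rho\cos(\theta+\phi)+\rho^2\big)\big(1+2\rho\cos(\theta-\phi)+\rho^2\big)\ge0 .$$

The variables $\cos\theta$ and $\cos\phi$ are independent of each other and of the moduli, with mean $0$ and variance $1/4$. Averaging over them leaves $|\dot a_1\dot b_1|^4+|\dot a_2\dot b_2|^4$, whose mean is $2\cdot24^2$. Hence $\mathbb E\nu=2$, in agreement with [7].

**Example 5.3.** Taking $d=10$ in Theorem 4.5 gives an open set of $161\times161$ quaternion matrices, each with at least $10{,}000$ isolated left eigenvalues.

## 6. Conclusion

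For a generic third-order quaternion tensor, the best transform lowers the TQt-rank exactly as far as in the complex case. The number of optimal rows behaves differently. The complex count is only a lower bound, while the mean and the maximum grow like its square and its fourth power.

The results concern exact rank and arbitrary invertible transforms, and they do not bound the conditioning of an optimal transform. Concentration of $\nu$ about its mean and the best constant in $\ell(n)=\Theta(n^4)$ are not determined here.

## Appendix A. Proof of Proposition 4.1

By Borel's description [12], the integral cohomology ring of $\mathbb P^c\times\mathbb G$ is

$$\mathbb Z[x]/(x^{c+1})\;\otimes\;\mathbb Z[y_1,\dots,y_b]^{S_b}/(h_{r+1},\dots,h_N).$$

Here the $h_j$ are the complete symmetric polynomials. The classes $x=\xi^2$ and $y_i=\eta_i^2$ have degree four, where $\xi,\eta_i$ are the standard torus weights of $Sp(1)\times Sp(b)$. The corresponding product of complex manifolds has the same ring, with $x,y_i$ of degree two.

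The bundle $E$ is associated with $M$ copies of the representation $\dot{\mathbf y}\mapsto\dot u\dot{\mathbf y}\dot{\mathbf G}^{-1}$ on rows of length $b$. Under the maximal torus, the $i$th coordinate splits into two real planes with weights $\xi-\eta_i$ and $\xi+\eta_i$. Hence

$$e(E)=\pm\prod_{i=1}^b(x-y_i)^M .$$

The same polynomial is the Euler class of the bundle $\operatorname{Hom}(S,\mathcal O(1))^{\oplus M}$ for the complex problem, where $S$ is the tautological bundle. The complex Euler number counts the points in which a generic $\mathbb{CP}^c$ meets the determinantal variety, so it equals $D(a,b,r)$.

The ring isomorphism takes a generator of the top group to a generator. Thus the quaternion Euler number is $\pm D(a,b,r)$. Each nondegenerate zero contributes $\pm1$, which gives the bound on $\nu$. ∎

## Appendix B. Proof of Proposition 4.2

All sets below are semialgebraic. Dimensions are real dimensions divided by four.

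Suppose that a regular tensor has $m$ distinct dependent points in $Z_r$. Choose a minimal dependent subset, and scale its representatives so that $\dot{\mathbf q}_0+\dots+\dot{\mathbf q}_t=0$. Then $2\le t\le c$, and $\dot{\mathbf q}_1,\dots,\dot{\mathbf q}_t$ are independent. The matrices $\dot{\mathbf X}_i=\dot{\mathbf A}(\dot{\mathbf q}_i)$ have rank exactly $r$ and sum to zero.

Let their column spaces span a space of dimension $r+\alpha$, and their row spaces a space of dimension $r+\beta$. If $\alpha=0$ or $\beta=0$, then $[\dot{\mathbf q}_1+\theta\dot{\mathbf q}_2]\in Z_r$ for every real $\theta$, contradicting finiteness. Thus $1\le\alpha\le a$ and $1\le\beta\le b$.

Write $\dot{\mathbf X}_i=\dot{\mathbf P}_i\dot{\mathbf R}_i$ with inner dimension $r$. Concatenate the left factors into $\dot{\mathbf P}$ and stack the right factors into $\dot{\mathbf R}$. These matrices have ranks $p=r+\alpha$ and $p'=r+\beta$, inner dimension $w=(t+1)r$, and product zero. Therefore

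$$g:=w-p-p'=(t-1)r-\alpha-\beta\ge0 .$$

Choose $\dot{\mathbf P}$, then choose $\dot{\mathbf R}$ with range in its kernel, and discount the changes of basis in the $t+1$ factorizations. The tuples $(\dot{\mathbf X}_i)$ of this type have dimension at most

$$p(M+w-p)+p'(N+w-p-p')-(t+1)r^2=t(MN-c)-C,$$

where

$$C=(a-\alpha)(\beta+g)+(b-\beta)(\alpha+g)+\alpha\beta .$$

If $\alpha=a$ or $\beta=b$, then $C\ge ab\ge t$. Otherwise

$$C\ge\alpha+\beta+g+1=(t-1)r+1\ge t .$$

In both cases the tuples have dimension at most $t(MN-m)$.

The rows $\dot{\mathbf q}_1,\dots,\dot{\mathbf q}_t$ have $mt$ parameters. Given these rows and the tuple, the tensor has $(m-t)MN$ remaining parameters. Thus the pairs consisting of the rows and the tensor have dimension at most $mMN$.

Multiplying all the rows by one nonzero quaternion on the left gives another such pair with the same tensor. So the exceptional tensors have dimension at most $mMN-1$. There are finitely many triples $(t,\alpha,\beta)$, and hence these tensors form a null set. ∎

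## Appendix C. Proof of Proposition 4.6

Let $\dot{\mathbf u}_i$ be the columns of $\dot{\mathbf U}$, and let $\dot{\mathbf w}_{js}$ be the columns of $\dot{\mathbf W}_j$. The entries of $L$ are

$$\mathfrak R\big(\dot e_\mu^*\dot{\mathbf u}_i^H\dot e_\tau\dot{\mathbf w}_{js}\big)=\big\langle\dot e_\tau^*\dot{\mathbf u}_i\dot e_\mu,\ \dot{\mathbf w}_{js}\big\rangle_{\mathbb R}.$$

Given $\dot{\mathbf U}$, they are centered and jointly Gaussian, and groups with different $(j,s)$ are independent. The covariance of each group is the real Gram matrix $\mathbf S$ of the $16a$ unit vectors $\dot e_\tau^*\dot{\mathbf u}_i\dot e_\mu$. We claim that

$$\mathbb E\,\mathbf S=\mathbf I,\qquad\mathbb E\|\mathbf S-\mathbf I\|_F^2=O(1/M). \tag{C.1}$$

The real trace of $\dot x\mapsto\dot p\dot x\dot p'$ is $4\mathfrak R(\dot p)\mathfrak R(\dot p')$. Hence an off-diagonal entry of $\mathbf S$ involving a single $\dot{\mathbf u}_i$ is a traceless quadratic form of norm at most one, evaluated at a uniform point of $S^{4M-1}$. It has mean zero and variance $O(1/M)$.

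For an entry involving $\dot{\mathbf u}_i$ and $\dot{\mathbf u}_{i'}$ with $i\ne i'$, condition on $\dot{\mathbf u}_i$. The entry is then a linear form of norm at most one in a uniform unit vector of a real space of dimension $4M-4$. It too has mean zero and variance $O(1/M)$. This proves (C.1).

Put $\psi(\mathbf S)=\mathbb E[\,|\det L|\mid\dot{\mathbf U}]$. By Hadamard's inequality, $\psi$ is bounded on covariance matrices with unit diagonal. It is smooth near $\mathbf I$, as one sees by differentiating the Gaussian density. Therefore, with a constant $C'$ depending only on $a$ and $b$,

$$\big|\psi(\mathbf S)-\psi(\mathbf I)-\psi'(\mathbf I)(\mathbf S-\mathbf I)\big|\le C'\|\mathbf S-\mathbf I\|_F^2 .$$

Taking expectations gives $\mathbb E|\det L|=\psi(\mathbf I)+O(1/M)$.

At $\mathbf S=\mathbf I$, the matrix $L$ has independent standard normal entries. Its absolute determinant is a product of independent chi variables with $1,\dots,4c$ degrees of freedom. The means for $j$ and $j+1$ degrees of freedom have product $j$, so $\psi(\mathbf I)=(4c-1)!!$. ∎

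## References

[1] L. Yang, J. Miao, T.-X. Jiang, Y. Zhang, K. I. Kou, *Randomized quaternion UTV decomposition and randomized quaternion tensor UTV decomposition*, arXiv:2406.05734.

[2] J. Miao, K. I. Kou, *Quaternion tensor singular value decomposition using a flexible transform-based approach*, Signal Process. 206 (2023).

[3] F. Zhang, *Quaternions and matrices of quaternions*, Linear Algebra Appl. 251 (1997), 21–57.

[4] Q. Liu, S. Ling, Z. Jia, *Randomized quaternion singular value decomposition for low-rank approximation*, arXiv:2011.03368.

[5] E. Newman, K. Keegan, *Optimal matrix-mimetic tensor algebras via variable projection*, arXiv:2406.06942.

[6] R. M. W. Wood, *Quaternionic eigenvalues*, Bull. London Math. Soc. 17 (1985), 137–138.

[7] L. Huang, W. So, *On left eigenvalues of a quaternionic matrix*, Linear Algebra Appl. 323 (2001), 105–116.

[8] E. Macías-Virgós, M. J. Pereira-Sáez, *A topological approach to left eigenvalues of quaternionic matrices*, Linear Multilinear Algebra 62 (2014).

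[9] M. Sebek, *Computing left eigenvalues of quaternion matrices*, arXiv:2603.00018.

[10] A. Edelman, E. Kostlan, M. Shub, *How many eigenvalues of a random matrix are real?*, J. Amer. Math. Soc. 7 (1994), 247–267.

[11] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[12] A. Borel, *Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts*, Ann. of Math. 57 (1953), 115–207.

[13] J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[14] S. Basu, A. Lerario, E. Lundberg, C. Peterson, *Random fields and the enumerative geometry of lines on real and complex hypersurfaces*, Math. Ann. 374 (2019).

[15] P. M. Cohn, *Skew Fields: Theory of General Division Rings*, Cambridge University Press, 1995.

[16] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. 15 (1964), 275–280.
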